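# ON THE CHOICE OF WEIGHTS FOR LEAST SQUARES SOLUTIONS OF TIGHTENED SYSTEMS OF INEQUALITIES

Claude

*Autonomous unpublished manuscript*

Abstract: Iusem and De Pierro showed that, when all the inequalities of a finite linear system are strictly tightened, some change of weights keeps the new least squares solutions among the old ones. We find all the perturbations for which this is true for every right hand side. For these perturbations the weights can be chosen continuously in the size of the perturbation, with nested solution sets. The ratio of the largest to the smallest weight need not exceed the maximum of its original value and a constant depending only on the matrix and the direction of the perturbation. We determine the best constant. For convex systems whose consistent right hand sides form a closed set, with violations measured by residuals, we give a necessary and sufficient condition for the inclusion to be attainable for every right hand side. For strict tightenings of such systems we also prove an approximate inclusion, with a sharp bound on the weights, which does not need that condition.

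Key words and phrases: Linear inequalities, convex inequalities, weighted least squares, simultaneous projections, balanced sets.

Classification: 15A39, 52A05, 65F10, 90C25

-----

## 1. Introduction

Let $g_1,\dots,g_m$ be continuous convex real functions on a real Hilbert space $H$, and put $g=(g_1,\dots,g_m)$. Inequalities, maxima and positive parts of vectors are taken componentwise; in particular $z>0$ means $z_i>0$ for all $i$. For $b\in\mathbb R^m$ define

$$K(b)=\{x\in H: g(x)\le b\},\qquad U=\{b\in\mathbb R^m: K(b)\ne\emptyset\}.$$

The set $U$ is convex and $U+\mathbb R^m_+=U$. *We assume throughout that $U$ is closed.* This holds if the $g_i$ are affine, or maxima of finitely many affine functions, because $U$ is then a polyhedron. By weak compactness it also holds if one $g_i$ has bounded sublevel sets.

For weights $\lambda>0$, the set of weighted least squares solutions of $g(x)\le b$ is

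$$F(\lambda,b)=\arg\min_{x\in H}\ \sum_{i=1}^m\lambda_i\big[(g_i(x)-b_i)^+\big]^2. \tag{1}$$

It equals $K(b)$ when $b\in U$. Scaling $\lambda$ does not change it, so weights may be normalized to lie in $S=\{\lambda>0:\sum_i\lambda_i=1\}$. Write $\sigma(\lambda)=\max_i\lambda_i/\min_i\lambda_i$.

The residual $(g_i(x)-b_i)^+$ is the distance from $x$ to $C_i=\{g_i\le b_i\}$ in two important cases: when $g_i=\langle a^i,\cdot\rangle$ with $\|a^i\|=1$, and when $g_i$ is the distance to a nonempty closed convex set and $b_i\ge0$. In these cases, for $\lambda\in S$, (1) is the fixed point set of $\sum_i\lambda_iP_i$, where $P_i$ is the projection onto $C_i$. It is therefore the set sought by the method of simultaneous projections [2,8].

We replace $b$ by $b-\epsilon$ and look for weights $\mu$ such that

$$F(\mu,b-\epsilon)\subset F(\lambda,b). \tag{2}$$

Iusem and De Pierro [8, Th. 3] proved that such weights exist for every $b$ and $\lambda$ if the system is linear and $\epsilon>0$. Their theorem requires every inequality to move, and it gives no bound on $\mu$. A bound is desirable, since a constraint with a very small weight has little influence on a step of the projection method. Least squares solutions of inequalities are also studied in [2,3,6] and in the works surveyed in [1], mainly with regard to existence, characterization and computation. We know of no later strengthening of [8, Th. 3].

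Section 2 deals with convex systems. We prove that:

i) For $\epsilon>0$, (2) can always be achieved approximately, with a sharp bound on the weights. It can be achieved exactly if $g(x)<b$ is solvable.

ii) For each $\lambda$ and almost every $b$, (2) can be achieved for all small $\epsilon\ge0$.

iii) For $\epsilon\ge0$, (2) can be achieved for all $b$, with old and new weights in a prescribed box, if and only if a condition on the efficient points of the subsystems holds. In that case there is a continuous path $\mu(t)$ in the box such that

$$F(\mu(0),b)=F(\lambda,b),\qquad F(\mu(t),b-t\epsilon)\subset F(\mu(s),b-s\epsilon)\quad(0\le s\le t). \tag{3}$$

Section 3 contains the main result, which concerns systems $Ax\le b$ with unit rows $a^i$. Weights satisfying (2) exist for all $b$ and $\lambda$ if and only if $\epsilon\ge0$ and

$$\operatorname{cone}\{a^i:\epsilon_i>0\}\cap\operatorname{cone}\{-a^i:\epsilon_i=0\}=\{0\}, \tag{4}$$

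where cone denotes the generated convex cone and $\operatorname{cone}\emptyset=\{0\}$. In that case (3) holds with $\sigma(\mu(t))\le\max\{\sigma(\lambda),M^*\}$ for all $t\ge0$. The constant $M^*$ is explicit and independent of $b$, $\lambda$ and $t$, and it is best possible for each such pair $A,\epsilon$.

Several tools are borrowed. The construction in Lemma 4 adapts the scheme of Maschler, Peleg and Shapley [11] for the nucleolus of a game. Its link with balanced sets, and the uniqueness in Proposition 2, parallel Kohlberg's criterion [9]. Representing a minimax solution as a weighted least squares solution is the idea behind Lawson's algorithm [10]. Condition (b) of Theorem 2 is a quantitative form of Geoffrion's proper efficiency [5]; for linear problems every efficient point is proper (Isermann [7]). Lemma 5 uses the classical decomposition into circuits, and its number $\kappa$ is a one-sided version of the circuit imbalance surveyed in [4].

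## 2. Results on $F(\lambda,b)$ for convex inequalities

We first record two standard facts; compare [6] and [8, Lemma 1 and Prop. 1]. The set $Q(b)=\{z\ge0:b+z\in U\}$ is nonempty, closed and convex. Let $y(\lambda,b)$ be the unique minimizer of $\sum_i\lambda_iz_i^2$ on it.

**Lemma 1.** Let $\lambda>0$ and $y=y(\lambda,b)$.

i) $F(\lambda,b)=K(b+y)\ne\emptyset$, and $(g(x)-b)^+=y$ for every $x\in F(\lambda,b)$.

ii) A point $x$ with residual $r=(g(x)-b)^+$ lies in $F(\lambda,b)$ if and only if it minimizes $\sum_i\lambda_ir_ig_i$ on $H$.

**Proof:** i) Every residual lies in $Q(b)$. The set $K(b+y)$ is nonempty, and its points have residual at most $y$, hence equal to $y$. So the minimizers in (1) are the points with residual $y$, and these form $K(b+y)$.

ii) The function $\varphi(u)=\sum_i\lambda_i[(u_i-b_i)^+]^2$ is convex, differentiable and nondecreasing. So $x\in F(\lambda,b)$ if and only if $g(x)$ minimizes $\varphi$ on $U$. This is equivalent to $\sum_i\lambda_ir_i(u_i-g_i(x))\ge0$ for all $u\in U=g(H)+\mathbb R^m_+$. ■

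In particular,

$$\sum_i\lambda_iy_i(u_i-b_i-y_i)\ge0\qquad\forall u\in U. \tag{5}$$

The inclusion (2) may be unattainable even for three discs. In $\mathbb R^2$ let $g_1,g_2,g_3$ be the distances to $(-2,0),(2,0),(0,2)$, and let $b=(2,2,2)$. Then $F(\lambda,b)=\{0\}$. For $\epsilon>0$, (2) and Lemma 1 would give $\sum_i\mu_i\epsilon_i\nabla g_i(0)=0$. But the second coordinate of this vector is $-\mu_3\epsilon_3$. An approximate inclusion, however, is always available.

**Theorem 1.** Take $b\in\mathbb R^m$, $\lambda>0$, $\epsilon>0$ and a number $\delta>0$. Let $y=y(\lambda,b)$. There exists $\mu\ge\lambda$ such that

$$F(\mu,b-\epsilon)\subset K(b+y+\delta\epsilon), \tag{6}$$

$$\sum_i\mu_i\epsilon_i^2\le\Big(1+\frac1{4\delta(1+\delta)}\Big)\sum_i\lambda_i\epsilon_i^2. \tag{7}$$

For each $\delta$ the constant in (7) is best possible.

**Proof:** Put $h=y+(1+\delta)\epsilon$ and $Q=Q(b-\epsilon)$. Then $y+\epsilon\in Q$ and $y+\epsilon<h$. Let $z$ minimize $\frac12\sum_i\lambda_iz_i^2$ on the compact set $\{z\in Q:z\le h\}$. Since the constraints $z\le h$ hold strictly at a point of $Q$, they have Kuhn–Tucker multipliers [12, Cor. 28.2.1]. That is, there is $v\ge0$ with $v_i(z_i-h_i)=0$ for all $i$ and

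$$\sum_i(\lambda_iz_i+v_i)(z_i'-z_i)\ge0\qquad\forall z'\in Q. \tag{8}$$

Define $\mu_i=\lambda_i+v_i/h_i$. Then $\mu_iz_i=\lambda_iz_i+v_i$, so (8) says that $z=y(\mu,b-\epsilon)$. Lemma 1 and $z\le h$ give (6).

Now use (8) with $z'=y+\epsilon$ and (5) with $u=b-\epsilon+z$. Together they give

$$\sum_i(\mu_iz_i-\lambda_iy_i)(z_i-y_i-\epsilon_i)\le0. \tag{9}$$

Let $J=\{i:z_i=h_i\}$. For $i\in J$ the second factor in (9) is $\delta\epsilon_i$, and the first is at least $\mu_i(z_i-y_i)=\mu_i(1+\delta)\epsilon_i$. For $i\notin J$ we have $\mu_i=\lambda_i$, and the $i$-th term is $\lambda_ip(p-\epsilon_i)\ge-\lambda_i\epsilon_i^2/4$, where $p=z_i-y_i$. Hence

$$\delta(1+\delta)\sum_{i\in J}\mu_i\epsilon_i^2\le\frac14\sum_{i\notin J}\lambda_i\epsilon_i^2,$$

and (7) follows.

For the last assertion take $H=\mathbb R$, $g(x)=(x,-x)$, $b=0$ and $\epsilon=(1,2\delta)$. The only point of $F(\mu,-\epsilon)$ is $(2\delta\mu_2-\mu_1)/(\mu_1+\mu_2)$. By (6) it is at most $\delta$, so $\mu_1\ge\delta\mu_2/(1+\delta)$. As $\mu_2\ge\lambda_2$,

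$$\mu_1+4\delta^2\mu_2\ge\Big(1+\frac1{4\delta(1+\delta)}\Big)4\delta^2\lambda_2.$$

Fix $\lambda_2$ and let $\lambda_1\to0$. ■

**Corollary 1.** Let $\lambda>0$, $\epsilon>0$, and suppose $K(b-\rho\epsilon)\neq\emptyset$ for some $\rho\in(0,1)$. Then (2) holds for some $\mu\ge\lambda$ with

$$\sum_i\mu_i\epsilon_i^2\le\frac{(1+\rho)^2}{4\rho}\sum_i\lambda_i\epsilon_i^2.$$

**Proof:** Apply Theorem 1 to the consistent right hand side $b-\rho\epsilon$ and the perturbation $(1-\rho)\epsilon$, with $\delta=\rho/(1-\rho)$. ■

We turn to exact inclusions without strict feasibility. For $c\in U$ let

$$I(c)=\{i: g_i(x)=c_i\ \ \forall x\in K(c)\}.$$

By Lemma 1, $y_i>0$ implies $i\in I(b+y)$, where $y=y(\lambda,b)$. Call $x$ *efficient for* $T\subset\{1,\dots,m\}$ if no $x'$ satisfies $g_i(x')\le g_i(x)$ for all $i\in T$ with at least one of these inequalities strict.

**Lemma 2.** Let $c\in U$.

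i) There is $\hat x\in K(c)$ with $g_i(\hat x)<c_i$ for all $i\notin I(c)$.

ii) Every point of $K(c)$ is efficient for $I(c)$.

**Proof:** i) For each $i\notin I(c)$ choose a point of $K(c)$ with $g_i<c_i$, and average these points. If there is no such $i$, any point of $K(c)$ will do.

ii) Otherwise some $x'$ has $g_i(x')\le c_i$ for all $i\in I(c)$, and $g_j(x')<c_j$ for some $j\in I(c)$. For small $\theta>0$ the point $(1-\theta)\hat x+\theta x'$ lies in $K(c)$ and satisfies $g_j<c_j$. This contradicts $j\in I(c)$. ■

**Proposition 1.** Fix $\lambda>0$. For Lebesgue almost every $b$ there is $\eta>0$ such that, whenever $0\le\epsilon_i\le\eta$ for all $i$, (2) holds for some $\mu>0$.

**Proof:** Write $y(b)=y(\lambda,b)$. This map is continuous, because $b+y(b)$ is the projection of $b$ onto $U$ in the norm $(\sum_i\lambda_iu_i^2)^{1/2}$. Let $e^i$ be the $i$-th unit vector and

$$N_i=\{b: y_i(b)=0,\ \ y_i(b-se^i)>0\ \ \forall s>0\}.$$

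This is a Borel set, since positivity for all $s\in[1/k,k]$ is an open condition on $b$. It meets each line parallel to $e^i$ at most once, so it has measure zero.

Take $b\notin\bigcup_iN_i$ and put $y=y(b)$. If $y_i=0$, there are $s>0$ and $x\in F(\lambda,b-se^i)$ with $g_i(x)\le b_i-s$. This point has the same residual for $b$ as for $b-se^i$, so $x\in F(\lambda,b)$ by Lemma 1.ii). Thus $i\notin I(b+y)$, and we conclude that $I(b+y)=\{i:y_i>0\}$.

Take $\hat x$ from Lemma 2 with $c=b+y$. For small $\epsilon\ge0$, its residual $r$ for $b-\epsilon$ has $r_i=y_i+\epsilon_i$ if $y_i>0$, and $r_i=0$ otherwise. Put $\mu_i=\lambda_iy_i/r_i$ in the first case and $\mu_i=\lambda_i$ in the second. By Lemma 1, $\hat x\in F(\mu,b-\epsilon)=K(b-\epsilon+r)\subset K(b+y)$. ■

The next lemma shows that certain right hand sides impose a condition on the weights.

**Lemma 3.** Let $\epsilon\ge0$ and let $x$ be efficient for $T$. Define $b\in U$ by $b_i=g_i(x)$ for $i\in T$ and $b_i=g_i(x)+\epsilon_i$ for $i\notin T$. If $\mu>0$ and $F(\mu,b-\epsilon)\subset K(b)$, then $x$ minimizes $\sum_{i\in T}\mu_i\epsilon_ig_i$ on $H$.

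**Proof:** Take $x'\in F(\mu,b-\epsilon)$. Since $x'\in K(b)$, efficiency gives $g_i(x')=b_i$ on $T$. So the residuals of $x$ and $x'$ for $b-\epsilon$ both equal $\epsilon_i$ on $T$. Outside $T$ the residual of $x$ vanishes. Hence $x\in F(\mu,b-\epsilon)$ as well, and Lemma 1.ii) applies. ■

To prove that these are the only obstructions, we lower each component of the right hand side for as long as consistency allows.

**Lemma 4.** Let $c^0\in U$ and $\epsilon\ge0$. There are $0=t_0<\dots<t_p<t_{p+1}=\infty$, with $p\le m$, and a continuous map $c:[0,\infty)\to U$ with $c(0)=c^0$, having the following properties. The sets $T_k=I(c(t_k))$ are strictly increasing, and for $t_k\le t<t_{k+1}$

$$c_i(t)=\begin{cases}c_i(t_k)&\text{if } i\in T_k,\\ c_i(t_k)-(t-t_k)\epsilon_i&\text{if } i\notin T_k.\end{cases} \tag{10}$$

**Proof:** Suppose $t_k$ and $c(t_k)\in U$ are defined. The values $t\ge t_k$ for which the vector (10) lies in $U$ form a closed interval. It has positive length by Lemma 2.i). Let $t_{k+1}$ be its right end, and stop if $t_{k+1}=\infty$.

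Otherwise define $c(t_{k+1})$ by (10). We have $K(c(t_{k+1}))\subset K(c(t_k))$, and the components in $T_k$ have not moved, so $T_k\subset T_{k+1}$. If these sets were equal, Lemma 2.i) would extend the interval beyond $t_{k+1}$. So the inclusion is strict, and the process stops with $p\le m$. ■

**Theorem 2.** Let $\epsilon\ge0$ and $\Lambda=\Lambda_1\times\dots\times\Lambda_m$, where the $\Lambda_i$ are nonempty intervals in $(0,\infty)$. The following are equivalent.

(a) For all $b\in\mathbb R^m$ and $\lambda\in\Lambda$, some $\mu\in\Lambda$ satisfies (2).

(b) Whenever $x$ is efficient for a set $T$, there is $\nu\in\Lambda$ such that $x$ minimizes $\sum_{i\in T}\nu_i\epsilon_ig_i$ on $H$.

(c) For all $b\in\mathbb R^m$ and $\lambda\in\Lambda$, some continuous $\mu:[0,\infty)\to\Lambda$ satisfies (3).

**Proof:** Taking $s=0$ and $t=1$ shows that (c) implies (a). By Lemma 3, (a) implies (b).

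Assume (b). Let $y=y(\lambda,b)$ and apply Lemma 4 with $c^0=b+y$. By Lemma 2.ii) and (b), for each $k$ there is $\nu^k\in\Lambda$ such that some point of $K(c(t_k))$ minimizes

$$f_k=\sum_{i\in T_k}\nu_i^k\epsilon_ig_i$$

on $H$. Since $f_k$ is constant on $K(c(t_k))$, every point of this set minimizes $f_k$. By Lemma 1, every point of $K(c(0))$ minimizes $f=\sum_i\lambda_iy_ig_i$.

Let $\ell_k(t)$ be the length of $[0,t]\cap[t_k,t_{k+1})$. Define

$$r_i(t)=y_i+\epsilon_i\sum_{k:\,i\in T_k}\ell_k(t),\qquad w_i(t)=\lambda_iy_i+\epsilon_i\sum_{k:\,i\in T_k}\ell_k(t)\,\nu_i^k .$$

As $\sum_k\ell_k(t)=t$, (10) gives

$$c(t)=b-t\epsilon+r(t). \tag{11}$$

If $r_i(t)>0$, put $\mu_i(t)=w_i(t)/r_i(t)$. This is a convex combination of $\lambda_i$ and the $\nu_i^k$, so it lies in $\Lambda_i$. If $r_i(t)=0$, put $\mu_i(t)=\nu_i^{k(i)}$, where $k(i)$ is the first $k$ with $i\in T_k$; if there is no such $k$, put $\mu_i(t)=\lambda_i$. In all cases $w_i(t)=\mu_i(t)r_i(t)$.

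The function $\mu_i$ is clearly continuous if $r_i$ is always positive or always zero. In the remaining case $y_i=0$, $\epsilon_i>0$, and $r_i(t)>0$ exactly for $t>t_{k(i)}$. Then $\mu_i=\nu_i^{k(i)}$ on $[0,t_{k(i)+1})$, so $\mu_i$ is again continuous.

Fix $t$ and $x\in K(c(t))$. Then $x\in K(c(t_k))$ whenever $t_k\le t$. Therefore $x$ minimizes

$$f+\sum_k\ell_k(t)f_k=\sum_i\mu_i(t)r_i(t)g_i. \tag{12}$$

We claim that $r(t)$ is the residual of $x$ for $b-t\epsilon$. If $r_i(t)=0$, (11) gives $g_i(x)\le b_i-t\epsilon_i$. If $r_i(t)>0$, then $i\in T_k$ for some $k$ with $t_k\le t$ (take $k=0$ when $y_i>0$). Hence

$$g_i(x)=c_i(t_k)=c_i(t)=b_i-t\epsilon_i+r_i(t),$$

which proves the claim.

By (12) and Lemma 1.ii), $x\in F(\mu(t),b-t\epsilon)$. Lemma 1.i) and (11) now yield

$$F(\mu(t),b-t\epsilon)=K(c(t)). \tag{13}$$

Since $c$ is nonincreasing and $c(0)=b+y$, (3) follows. ■

The sets in (13) do not involve $\Lambda$. In fact there is no other nested family.

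**Proposition 2.** Fix $b$, $\lambda>0$ and $\epsilon\ge0$. All families of weights $\mu(t)>0$ satisfying (3), continuous or not, give the same sets $F(\mu(t),b-t\epsilon)$.

**Proof:** For such a family put $c(t)=b-t\epsilon+y(\mu(t),b-t\epsilon)$, so that the sets in question are $K(c(t))$. Fix $\tau>0$ and $x\in K(c(\tau))$. By (3) and Lemma 1,

$$c(t)=\max\{b-t\epsilon,\ g(x)\}\qquad(0\le t\le\tau).$$

So $c$ is continuous and piecewise affine on $[0,\tau]$, $c(0)=b+y(\lambda,b)$, and $c_i$ is constant if $\epsilon_i=0$.

Let $t<\tau$ and $\epsilon_i>0$. If $g_i(x)<c_i(t)$, then $i\notin I(c(t))$ and the right derivative of $c_i$ at $t$ is $-\epsilon_i$.

If $g_i(x)=c_i(t)$, this derivative is $0$, and we show that $i\in I(c(t))$. For $t'$ slightly larger than $t$, the set $V=\{j:g_j(x)>b_j-t'\epsilon_j\}$ contains $i$, and $g_j(x)=c_j(t)$ on $V$. By Lemma 1.ii), $x$ minimizes a combination of the $g_j$, $j\in V$, with positive coefficients. This forces $V\subset I(c(t))$.

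Thus the right derivative of $c$ at $t$ is determined by the vector $c(t)$, through a rule that does not involve the weights. Two continuous piecewise affine maps that obey this rule and agree at $0$ coincide. ■

**Corollary 2.** Suppose $H=\mathbb R^n$, each $g_i$ is a maximum of finitely many affine functions, and $\epsilon>0$. There is a number $M$, depending only on $g$ and $\epsilon$, such that for all $b$ and $\lambda>0$ some continuous path of positive weights satisfies (3) and $\sigma(\mu(t))\le\max\{\sigma(\lambda),M\}$.

**Proof:** For each $T\neq\emptyset$, the projection $U_T$ of $U$ on the coordinates in $T$ is a polyhedron. Fix a description $U_T=\{u:Du\ge q\}$. Since $U_T+\mathbb R^T_+=U_T$, we have $D\ge0$, as in [8, Lemma 2].

Let $x$ be efficient for $T$ and $u=(g_i(x))_{i\in T}$. No coordinate of $u$ can be decreased within $U_T$. So for each $i\in T$ some row of $D$ active at $u$ has a positive $i$-th entry. The sum $w$ of the active rows is therefore positive, and $x$ minimizes $\sum_{i\in T}w_ig_i$.

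Only finitely many pairs $(T,w)$ occur. Taking $\nu_i$ proportional to $w_i/\epsilon_i$ on $T$, we obtain (b) for $\Lambda=[1,M]^m$ with some $M$. Scale $\lambda$ so that $\min_i\lambda_i=1$, and apply Theorem 2 to the box $[1,\max\{\sigma(\lambda),M\}]^m$. ■

## 3. Results on $F(\lambda,b)$ for linear inequalities

From now on $H=\mathbb R^n$ and $g(x)=Ax$, where $A\in\mathbb R^{m\times n}$ has nonzero rows $a^i$. Dividing $a^i$, $b_i$ and $\epsilon_i$ by $\|a^i\|$ changes neither the half spaces nor condition (4). So we assume $\|a^i\|=1$. Then $F(\mu,b-\epsilon)$ is the set denoted by $F(\mu,\epsilon)$ in [8].

Call $T\subset\{1,\dots,m\}$ *balanced* if $\sum_{i\in T}w_ia^i=0$ for some numbers $w_i>0$. The empty set is balanced. A minimal nonempty balanced set is a *positive circuit*. For $\epsilon\ge0$ define

$$M(T)=\min\Big\{\sigma(\nu):\nu\in\mathbb R^m,\ \nu>0,\ \sum_{i\in T}\nu_i\epsilon_ia^i=0\Big\},\qquad M^*=\max_{T\text{ balanced}}M(T), \tag{14}$$

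with $M(T)=\infty$ if there is no such $\nu$. A finite $M(T)$ is attained, being the value of the linear program that minimizes $M$ subject to $1\le\nu_i\le M$ and the equation in (14). Multiplying $\epsilon$ by a positive number does not change $M^*$.

If there is no positive circuit, then $M^*=1$. Otherwise let $\kappa$ be the maximum of $M(T)$ over the positive circuits.

**Lemma 5.** Let $\epsilon\ge0$. Then $M^*<\infty$ if and only if (4) holds. If (4) holds and there is a positive circuit, then

$$\kappa\le M^*\le(m-\operatorname{rank}A)\,\kappa. \tag{15}$$

**Proof:** Let $E=\{i:\epsilon_i>0\}$ and $W=\{w\ge0:\sum_iw_ia^i=0\}$. The balanced sets are the supports of the vectors of $W$. This cone is polyhedral and pointed, and its dimension is at most $m-\operatorname{rank}A$. By Carathéodory's theorem, each of its vectors is a sum of at most $m-\operatorname{rank}A$ vectors on extreme rays. The support of an extreme ray is a positive circuit, since otherwise a small multiple of a vector of $W$ with smaller support could be split off.

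Suppose (4) holds, and let $w\in W$ have support $T$. The vector $\sum_{i\in E}w_ia^i=-\sum_{i\notin E}w_ia^i$ lies in both cones of (4), so it is zero. Taking $\nu_i=w_i/\epsilon_i$ on $T\cap E$ and $\nu_i=1$ elsewhere shows that $M(T)<\infty$.

Suppose (4) fails. Then $\sum_{i\in E}w_ia^i\ne0$ for some $w\in W$, and we may take $w$ on an extreme ray. Its support $T$ is a positive circuit that meets both $E$ and its complement. By minimality $T\cap E$ is not balanced, so $M(T)=\infty$.

The first inequality in (15) is clear. For the second, write a nonempty balanced set $T$ as a union of at most $m-\operatorname{rank}A$ positive circuits $T_j$. Choose $\nu^j\in[1,\kappa]^m$ with $\sum_{i\in T_j}\nu^j_i\epsilon_ia^i=0$. Put $\nu_i=\sum_{j:\,i\in T_j}\nu_i^j$ on $T$ and $\nu_i=1$ elsewhere. This vector is admissible in (14), and its entries lie between $1$ and $(m-\operatorname{rank}A)\kappa$. ■

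Both bounds in (15) can be attained. Take $n=1$, $m\ge2$, $a^1=1$, $a^2=\dots=a^m=-1$ and $\epsilon=(1,k,\dots,k)$ with $k\ge1$. Then $\kappa=k$ and $M^*=(m-1)k$, which is the upper bound, and also the lower bound when $m=2$.

**Lemma 6.** A point $x$ is efficient for $T$ if and only if $T$ is balanced. Consequently, for $\epsilon\ge0$, condition (b) of Theorem 2 is equivalent to $M^*<\infty$ when $\Lambda=(0,\infty)^m$, and to $M^*\le M$ when $\Lambda=[1,M]^m$.

**Proof:** Efficiency means that no $v\in\mathbb R^n$ has $\langle a^i,v\rangle\le0$ for all $i\in T$ with some inequality strict. Stiemke's theorem of the alternative states that this holds exactly when $T$ is balanced. Moreover, the linear function $\sum_{i\in T}\nu_i\epsilon_ig_i$ has a minimizer exactly when $\sum_{i\in T}\nu_i\epsilon_ia^i=0$, and then every point minimizes it. ■

We can now establish the main theorem.

**Theorem 3.** Fix $A$ with unit rows and $\epsilon\in\mathbb R^m$.

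i) There exists $\mu\in S$ satisfying (2) for each $b\in\mathbb R^m$ and each $\lambda\in S$ if and only if $\epsilon\ge0$ and (4) holds.

Suppose that $\epsilon\ge0$ and (4) holds, as is always the case when $\epsilon>0$. Then $M^*$ is finite, and:

ii) For all $b\in\mathbb R^m$ and $\lambda\in S$ there is a continuous map $\mu:[0,\infty)\to S$ which satisfies (3) and

$$\sigma(\mu(t))\le\max\{\sigma(\lambda),M^*\}\qquad\forall t\ge0. \tag{16}$$

If $Ax\le b$ is consistent, the right side of (16) can be replaced by $M^*$.

iii) There is $b$, with $Ax\le b$ consistent, such that every $\mu\in S$ satisfying (2) has $\sigma(\mu)\ge M^*$.

**Proof:** i) For $\epsilon\ge0$, apply Theorem 2 with $\Lambda=(0,\infty)^m$, together with Lemmas 5 and 6.

Suppose instead that $\epsilon_j<0$ for some $j$. Put $b_j=\epsilon_j$. Take the other $b_i$ so large that $\epsilon_ja^j\in K(b)$ and $0\in K(b-\epsilon)$. Then $0\in F(\mu,b-\epsilon)$ for every $\mu$. On the other hand $0\notin K(b)=F(\lambda,b)$, because $b_j<0$. So (2) fails for every $\mu$.

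ii) By Lemma 5, $M=\max\{\sigma(\lambda),M^*\}$ is finite. The box $\Lambda=[1,M]^m$ contains a multiple of $\lambda$, and it satisfies (b) by Lemma 6. Theorem 2 gives a continuous path in $\Lambda$ satisfying (3). Divide it by the sum of its components. If $Ax\le b$ is consistent, $F(\lambda,b)$ does not depend on $\lambda$, so we may start from equal weights.

iii) Choose a balanced $T$ with $M(T)=M^*$. By Lemma 6, $x=0$ is efficient for $T$. Let $b$ be the right hand side given by Lemma 3. If $\mu$ satisfies (2), that lemma yields $\sum_{i\in T}\mu_i\epsilon_ia^i=0$. Hence $\sigma(\mu)\ge M(T)=M^*$. ■

Thus, for given $A$, $\epsilon>0$ and $M\ge1$, the open simplex $S$ in the theorem of Iusem and De Pierro can be replaced, for all $b$ at once, by the compact set $\{\lambda\in S:\sigma(\lambda)\le M\}$ exactly when $M\ge M^*$. The term $\sigma(\lambda)$ in (16) cannot be dropped in general. For the system $x\le0$, $-x\le-1$ we have $F(\lambda,b)=\{\lambda_2\}$, and (3) forces $\mu(0)=\lambda$.

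The constant has a geometric meaning. The tightening moves the $i$-th half space by the vector $-\epsilon_ia^i$. Let $Z_T$ be the sum of the segments $[0,\epsilon_ia^i]$ over $i\in T$. For $M\ge1$, the inequality $M(T)\le M$ says that $0$ lies in the compact convex set $\sum_{i\in T}[1,M]\epsilon_ia^i$. In terms of support functions this reads

$$\sum_{i\in T}\langle-\epsilon_ia^i,v\rangle^+\le M\sum_{i\in T}\langle\epsilon_ia^i,v\rangle^+\qquad\forall v\in\mathbb R^n,$$

that is, $-Z_T\subset MZ_T$. So $M^*$ is the largest asymmetry about the origin among the polytopes $Z_T$ with $T$ balanced.

## References

[1] Y. CENSOR and M. ZAKNOON: Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529 (2018).

[2] P.L. COMBETTES: Inconsistent signal feasibility problems: least-squares solutions in a product space. IEEE Trans. Signal Process. 42: 2955–2966 (1994).

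[3] L. CONTESSE, J.-B. HIRIART-URRUTY and J.-P. PENOT: Least squares solutions of linear inequality systems: a pedestrian approach. RAIRO Oper. Res. 51: 567–575 (2017).

[4] F. EKBATANI, B. NATURA and L.A. VÉGH: Circuit imbalance measures and linear programming. arXiv:2108.03616 (2021).

[5] A.M. GEOFFRION: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. 22: 618–630 (1968).

[6] S.-P. HAN: Least-squares solution of linear inequalities. Technical Report 2141, Mathematics Research Center, University of Wisconsin, Madison (1980).

[7] H. ISERMANN: Proper efficiency and the linear vector maximum problem. Oper. Res. 22: 189–191 (1974).

[8] A.N. IUSEM and A.R. DE PIERRO: On the set of weighted least squares solutions of systems of convex inequalities. Comment. Math. Univ. Carolin. 25: 667–678 (1984).

[9] E. KOHLBERG: On the nucleolus of a characteristic function game. SIAM J. Appl. Math. 20: 62–66 (1971).

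[10] C.L. LAWSON: Contributions to the Theory of Linear Least Maximum Approximation. Thesis, University of California, Los Angeles (1961).

[11] M. MASCHLER, B. PELEG and L.S. SHAPLEY: Geometric properties of the kernel, nucleolus, and related solution concepts. Math. Oper. Res. 4: 303–338 (1979).

[12] R.T. ROCKAFELLAR: Convex Analysis. Princeton Univ. Press, Princeton (1970).
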